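\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LB}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dic}{\mathcal{D}}
\newcommand{\Net}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\II}{\mathrm{II}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Sampling Requirements of Deep Manifold Neural Networks on Noisy Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Manifold neural networks process signals on an unknown manifold with filters built from its Laplace--Beltrami operator. Chew, Needell, and Perlmutter asked whether such networks can be designed to need a number of samples at most linear in their depth and width, and whether the samples may be noisy and non-uniform. We determine how many samples the best algorithm needs when the points carry Gaussian noise of any level $\tau$. For normalized networks of depth $L$ on $C^\beta$ manifolds, the answer is $(1+\tau^2\kappa)^{\Theta(\kappa)}$ with $\kappa=L^{1/(2\beta-2)}$, up to a factor polynomial in $L$ and linear in the ambient dimension. It does not depend on the width. Thus an arbitrarily small fixed amount of noise makes the requirement exponential in a power of the depth. We then prove a corresponding law for every family of filters. Nonconstant analytic filters that preserve a nonzero frequency require $\exp(L^c)$ samples. Certain flat-top band-pass filters require only $L^{o(1)}$, which answers the design question affirmatively, even for noisy, non-uniform data.
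\end{abstract}

\section{Introduction}

Many high-dimensional data sets are modeled as samples from a manifold of low dimension. Manifold neural networks \cite{WRR} exploit this structure by alternating spectral filters of the Laplace--Beltrami operator with pointwise nonlinearities. Since the manifold is unknown, the network has to be evaluated from finitely many points, and one would like to know how many are needed.

Chew, Needell, and Perlmutter \cite{CNP} gave an error bound for a graph-based implementation that grows like $F^{L+1}$ for $L$ layers of $F$ filters. They suggested that deep networks may need very large data sets, and they asked for a design whose sampling requirement is at most linear in $L$ and $F$. They also asked for a theory that allows noisy points $y_i=x_i+\eta_i$ and non-uniform densities. Johnson et al.\ \cite{MFCN} subsequently allowed non-uniform densities and showed that normalizing the weights makes the error bound linear in $L$; see also \cite{Levie}. This suggests that depth is inexpensive once the weights are controlled. However, the points in \cite{MFCN} lie exactly on the manifold. Results on noisy graph Laplacians concern noise that is small relative to the bandwidth, possibly after denoising \cite{AA}, or that is spread over many coordinates \cite{LC}. For Gaussian noise of fixed size, there are results on recovering the manifold as a set \cite{GPVW,CGL,FILN}. None of these works on noise considers the depth of a network.

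In this paper, we show that the questions about depth and noise are linked, and we answer them together. With noise, normalization is not enough: \emph{every} algorithm needs exponentially many samples in a power of $L$, even for a ReLU network with one filter per layer, a bandlimited input, and uniform sampling. We prove an upper bound that matches up to constants in the exponent. We then characterize the families of filters that avoid this cost, and exhibit one that preserves whole frequency bands and has a sampling requirement sublinear in $L$ and independent of $F$. Our results are information-theoretic. The algorithm behind the upper bounds fits a manifold to the data and runs the network on the fit, and we do not claim that it is computationally efficient.

\subsection{Notation}
We fix integers $d\ge2$, $\beta\ge2$, and $D\ge 2d+2$. Throughout, $\M\subset\R^D$ is a smooth, closed, connected $d$-dimensional manifold, $\nu$ is its normalized volume measure, and $\LB\ge0$ is its Laplace--Beltrami operator. The eigenvalues are $0=\lambda_0<\lambda_1\le\cdots$, with eigenfunctions $\phi_j$ orthonormal in $\mathbf L^2(\nu)$. Primes refer to a second object, never to derivatives. We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for operator norms, and $W_2$ for the quadratic Wasserstein distance. Unless stated otherwise, the positive constants $c,C$ depend only on $d$, $\beta$, and the parameter $A$ of Definition \ref{def:model}, and may change from line to line.

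\section{Manifold Neural Networks and Noisy Samples}

A bounded function $h$ on $[0,\infty)$ defines the filter $h(\LB)f=\sum_jh(\lambda_j)\langle f,\phi_j\rangle\phi_j$, which is called \emph{non-amplifying} if $|h|\le1$. The same formula applies when $h$ is matrix-valued and $f$ is vector-valued. A network $\mathbf H$ of depth $L$ maps a scalar signal $f_0=f$ to $\boldsymbol\Phi(\mathbf H,\LB,f)=f_L$, where
\begin{equation}\label{eq:net}
f_\ell=\sigma_\ell\big(H_\ell(\LB)f_{\ell-1}+b_\ell\big),\qquad 1\le\ell\le L.
\end{equation}
Here $H_\ell(\lambda)$ is an $F_\ell\times F_{\ell-1}$ matrix, $b_\ell\in\R^{F_\ell}$, and $\sigma_\ell:\R\to\R$ is $1$-Lipschitz and acts entrywise. The networks of \cite{WRR,CNP} have $b_\ell=0$ and a common activation.

\begin{definition}[Normalized networks]
The class $\Net_L$ consists of all networks of depth $L$, of any widths, with $\|H_\ell(\lambda)\|\le1$ and $\|H_\ell(\lambda)-H_\ell(\lambda')\|\le|\lambda-\lambda'|$ for all $\ell,\lambda,\lambda'$.
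\end{definition}

An architecture usually draws its filters from a prescribed family and combines them with weight matrices, as in \cite{MFCN}.

\begin{definition}[Networks built from a dictionary]
A dictionary $\Dic$ is any set of scalar non-amplifying filters. The class $\Net_L(\Dic)$ consists of all networks of depth $L$ in which each $H_\ell$ has the form
$W\,\mathrm{diag}(h_1,\dots,h_J)\,W'$, with $J$ arbitrary, $h_j\in\Dic\cup\{1\}$, and constant matrices satisfying $\|W\|,\|W'\|\le1$.
\end{definition}

The filter $1$ permits skip connections. Our assumptions on the data are of the type used in \cite{AL}.

\begin{definition}[Models]\label{def:model}
For $A\ge1$, let $\mathcal P$ be the set of triples $P=(\M,\rho,f)$ with the following properties.
\begin{enumerate}
\item $\M\subset B(0,A)$ has volume at most $A$ and reach at least $1/A$. For each $x\in\M$, there is a map $\psi_x$ from the ball of radius $1/A$ in $T_x\M$ to $(T_x\M)^\perp$, with $\psi_x(0)=0$, $\nabla\psi_x(0)=0$, and $\|\psi_x\|_{C^\beta}\le A$, whose graph $\{x+w+\psi_x(w)\}$ lies in $\M$ and contains $\M\cap B(x,1/A)$.
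\item $\mu=\rho\vol$ is a probability measure, with $\rho\ge1/A$ and $\|\rho\|_{C^{\beta-2}}\le A$.
\item $f:\M\to[-1,1]$ is $A$-Lipschitz for the Euclidean distance.
\end{enumerate}
The $C^j$ norms on $\M$ are taken in these charts, using operator norms of derivatives.
\end{definition}

For $\beta=2$, no bounds are imposed on derivatives of the curvature or of the density. Neither the input nor the hidden features need be bandlimited. We observe
\begin{equation*}
\big(y_i,f(x_i)\big),\qquad y_i=x_i+\eta_i,\qquad x_i\sim\mu,\quad\eta_i\sim\mathcal N(0,\tau^2I_D),\qquad 1\le i\le n,
\end{equation*}
where all $x_i,\eta_i$ are independent and $\tau>0$ is known.

The individual points $x_i$ cannot in general be recovered from such data. We therefore compare outputs through their graphs, as in the $TL^2$ metric of \cite{GS}. Let $\Gamma(\mathbf H,P)$ be the law of $(x,\boldsymbol\Phi(\mathbf H,\LB,f)(x))$ for $x\sim\nu$. An estimate of this law within $\eps$ in $W_2$ gives every $1$-Lipschitz pooled statistic within $\eps$, including the mean output $\int\boldsymbol\Phi\,d\nu$.

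\begin{definition}[Sampling requirement]
For a class $\Net$ of networks, $N(\Net,\tau,\eps)$ is the least $n$ for which some algorithm, given the data and any $\mathbf H\in\Net$, returns a law within $W_2$-distance $\eps$ of $\Gamma(\mathbf H,P)$ with probability at least $3/4$, for every $P\in\mathcal P$.
\end{definition}

For comparison, we summarize the closest earlier results on the two sides of the problem. Our proofs use neither.

\begin{theorem}[Informal; Theorem 4 of \cite{CNP}]
For exact uniform samples and bandlimited features, the Gaussian-kernel graph implementation with $F$ non-amplifying Lipschitz filters per layer has error of order at most $F^{L+1}n^{-2/(d+6)}\sqrt{\log n}$, times the size of the features.
\end{theorem}

\begin{theorem}[Informal; Theorems 8 and 9 of \cite{GPVW}]
Under standard Gaussian noise, the minimax truncated Hausdorff error over possibly noncompact manifolds with reach bounded below lies between constant multiples of $(\log n)^{-1}$ and $(\log n)^{-1/2+o(1)}$.
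\end{theorem}

\section{Sampling Requirements for Manifold Neural Networks}

Our first main result treats all normalized networks. Its lower bound is proved in Section \ref{sec:example} and Appendix \ref{app:lower}, and its upper bound in Appendix \ref{app:upper}.

\begin{theorem}\label{thm:main}
Let $A$ be sufficiently large in terms of $d$ and $\beta$. There is a constant $C$ such that, for all $\tau>0$, $L\ge8$, and $0<\eps\le1/20$,
\begin{equation*}
\tfrac16\,(1+\tau^2\kappa)^{\kappa/8}\ \le\ N(\Net_L,\tau,\eps)\ \le\ D\,k^C(1+\tau^2k)^{Ck},
\qquad\text{where }\ \kappa=L^{\frac1{2\beta-2}},\quad k=C\eps^{-C}\kappa .
\end{equation*}
The lower bound already holds for estimating the mean output of one ReLU network of width one without biases, with uniform sampling and a bandlimited input. For the upper bound, a single fitted model $\widehat P\in\mathcal P$ satisfies
$\sup_{\mathbf H\in\Net_L}W_2(\Gamma(\mathbf H,\widehat P),\Gamma(\mathbf H,P))\le\eps$
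with probability at least $3/4$.
\end{theorem}

With $\eps$ fixed, the theorem has the following consequences.
\begin{itemize}
\item Noise creates a critical depth $\tau^{-(2\beta-2)}$. Below it the exponential factor is bounded, and polynomially many samples suffice. For $\beta=2$ and $L\le\tau^{-4}$, the bounds read
$$\tfrac16e^{c\tau^2L}\le N\le DL^Ce^{C\tau^2L}.$$
\item For fixed $\tau$ and $D$, we have $\log N\asymp L^{1/(2\beta-2)}\log L$ as $L\to\infty$. The intrinsic dimension affects only the constants.
\item The number of filters plays no role. The guarantee is simultaneous over the class, so it covers networks trained on the same data.
\item The ambient dimension enters only through a linear factor. Some such factor is needed, since locating an unknown translate of a known manifold is at least as hard as estimating a Gaussian mean, which takes order $\tau^2D$ samples.
\end{itemize}

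We next ask which designs avoid this cost. The answer depends only on how well powers of the individual filters separate nearby frequencies.

\begin{definition}[Resolution of a dictionary]
For $0<\gamma<1$, let $\Delta(\Dic,L,\gamma)$ be the infimum of $1$ and of all $|\lambda-\lambda'|$ such that $\lambda,\lambda'\in[\gamma,1/\gamma]$ and $|h(\lambda)^\ell-h(\lambda')^\ell|\ge\gamma$ for some $h\in\Dic$ and $1\le\ell\le L$.
\end{definition}

\begin{theorem}\label{thm:design}
Write $\Delta=\Delta(\Dic,L,\gamma)$ and $\kappa=\Delta^{-1/(2\beta-2)}\in[1,\infty]$. The following hold for all $\Dic$, $L$, and $\tau$.
\begin{enumerate}
\item[(a)] For every $A$ and $\eps\in(0,1)$, there are $\gamma$ and $C$, depending only on $d,\beta,A,\eps$, such that
$$N(\Net_L(\Dic),\tau,\eps)\le CD\kappa^C(1+\tau^2\kappa)^{C\kappa}.$$
Again, one fitted model works for the whole class.
\item[(b)] For every $\gamma$, there are $A$, $\eps$, and $c$, depending only on $d,\beta,\gamma$, such that whenever $\Delta\le\gamma/12$,
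$$N(\Net_L(\Dic),\tau,\eps)\ge\tfrac16(1+\tau^2\kappa)^{c\kappa}.$$
\end{enumerate}
\end{theorem}

In particular, for fixed $\tau$ and $D$, a design has a sampling requirement polynomial in $L$ for all $A$ and $\eps$ \emph{if and only if}, for every $\gamma$,
$$\Delta(\Dic,L,\gamma)^{-1}=\mathcal O\big((\log L/\log\log L)^{2\beta-2}\big).$$
The requirement is bounded in $L$ if and only if the powers of the filters are equicontinuous on compact subsets of $(0,\infty)$. This is true of $h(\lambda)=e^{-\lambda}$. However, repeated use of that filter drives all features to constants, which is the oversmoothing phenomenon \cite{OS}. The more interesting designs preserve some nonzero frequencies.

\begin{corollary}\label{cor:design}
Fix $\tau>0$. Constants here may also depend on $\tau$ and $\eps$, on $h$ in (b), and on $D$ in (c).
\begin{enumerate}
\item[(a)] Let $\Dic$ consist of the flat-top filters $h_I(\lambda)=1-\exp(-\dist(\lambda,I)^{-2})$, where $I$ ranges over all compact intervals and $h_I=1$ on $I$. Then, for every $A$, $\eps$, and $L\ge3$,
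$$N(\Net_L(\Dic),\tau,\eps)\le D\exp\big(C(\log L)^{3/4}\log\log L\big)=DL^{o(1)}.$$
\item[(b)] Suppose that $\Dic$ contains a filter $h$ that is real-analytic and nonconstant on $(0,\infty)$, with $|h(\lambda_*)|=1$ for some $\lambda_*>0$. Then, for suitable $A$ and $\eps$, we have $N(\Net_L(\Dic),\tau,\eps)\ge\exp(L^c)$ for all large $L$.
\item[(c)] Consider the unnormalized networks of \cite{CNP}, with $L\ge2$ layers, $F\ge2$ channels per layer, and every entry of $H_\ell$ non-amplifying and $1$-Lipschitz. For $A,\eps$ as in Theorem \ref{thm:main} and $F^L$ large, their sampling requirement satisfies $\log\log N\asymp L\log F$.
\end{enumerate}
\end{corollary}

Part (a) answers the design question of \cite{CNP}. The filter $h_I$ transmits the band $I$ without loss however often it is applied, and the bands may be learned. Part (b) shows that polynomials in the heat operator and rational filters cannot do the same at polynomial cost. The proofs also give a noisy counterpart of the minimax theory for spectral estimation from exact samples \cite{GLV}.

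\begin{corollary}\label{cor:eig}
For fixed $\tau$ and $D$ and large $A$, the minimax error over $\mathcal P$ for estimating $\lambda_1$ with probability $3/4$ is of order $(\log\log n/\log n)^{2\beta-2}$. The upper bound holds for every fixed $\lambda_j$.
\end{corollary}

\section{An Example on the Flat Torus}\label{sec:example}

The lower bounds come from two flat tori on which everything can be computed. Each carries a thin spiral, of the kind used by Nash \cite{Nash} to alter a metric by a small displacement. Noise hides how often the spiral winds, but the spectrum depends on it. Oscillating manifolds also underlie the lower bound of \cite{GPVW}.

Let $\lambda_*>0$, let $0<b\le1/8$, and let $K$ be an integer with $1\le K\le b^{-1/(2\beta-2)}$. Put $r^2=\frac{1+b}{(1+2b)\lambda_*}$ and $a=r\sqrt b/K$. For $j=1,2$, define
$$\M_j=\big\{\big(re^{i\theta_1},\dots,re^{i\theta_d},ae^{ijK(\theta_1+\theta_2)}\big):\theta\in[0,2\pi)^d\big\}\subset\mathbb C^{d+1}\subset\R^D.$$
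Let $P_j$ consist of $\M_j$, the uniform density, and the signal $f=(1+\cos\theta_1)/2$.

\begin{proposition}\label{prop:tori}
\begin{enumerate}
\item[(a)] Both models lie in $\mathcal P$ once $A$ is large in terms of $d$, $\beta$, and $\max(\lambda_*,1/\lambda_*)$.
\item[(b)] On both tori, $\cos\theta_1$ is an eigenfunction for $\lambda_1$. This eigenvalue is $\lambda_*$ on $\M_1$ and $\lambda_*(1-\omega(b))$ on $\M_2$, where $\omega(b)=\frac{3b}{(1+b)(1+8b)}\in[b,3b]$.
\item[(c)] A test that identifies $j$ with probability at least $3/4$ under both models needs $n\ge\frac16(1+2\lambda_*\tau^2K)^{K/4}$.
\end{enumerate}
\end{proposition}

Take $\lambda_*=1$, $b=1/L$, and $K=\lfloor\kappa\rfloor\ge\kappa/2$, with $\kappa$ as in Theorem \ref{thm:main}. Consider the ReLU network of width one whose last filter is $\tilde h(\lambda)=\max(0,1-|\lambda-1|)$ and whose other filters are $\max(\tilde h(\lambda),1-\lambda)$. Both filters equal $\lambda$ on $[1/2,1]$, and their values at $0$ are $0$ and $1$, respectively. Hence
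$$f_\ell=\tfrac12(1+\lambda_1^\ell\cos\theta_1)\quad(\ell<L),\qquad f_L=\tfrac12\lambda_1^L\max(0,\cos\theta_1).$$
The mean output is $1/(2\pi)$ on $\M_1$ and at most $1/(2\pi e)$ on $\M_2$. These differ by more than $1/10$, so an estimate of accuracy $1/20$ identifies $j$. Proposition \ref{prop:tori}(c) now gives the lower bound in Theorem \ref{thm:main}. For instance, when $\beta=2$, $\tau=0.1$, and $L=10^4$, it shows that more than $10^{11}$ samples are needed.

\begin{remark}
Analyticity of the manifold does not restore a polynomial bound. With $K=\lfloor\frac14\log L\rfloor$ and $L$ large, the embeddings are uniformly bounded on $\{\max_l|\mathrm{Im}\,\theta_l|\le1/2\}$, and the lower bound is still $L^{c\log\log L}$ for fixed $\tau$.
\end{remark}

\section{Conclusions and Future Work}

For noisy data, the suggestion in \cite{CNP} that deep manifold networks need very many samples is correct, for all algorithms and even with normalized weights. The cause is that a long cascade of filters can resolve eigenvalues more finely than the data do. Width and nonlinearity add nothing to the order of the exponent, and filters with sufficiently flat pass-bands make the requirement sublinear in the depth.

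We have not determined the constants in the exponent, the best polynomial factor below the critical depth, or the sharp dependence on $\eps$. It would also be valuable to attain our upper bounds with an efficient graph construction, and to allow an unknown noise level.

\appendices
\section{Proofs of the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Proposition \ref{prop:tori}]
(a) Each $\M_j$ is the graph of a function over the standard torus of radius $r$, where $0.9\le r^2\lambda_*\le1$. The derivatives of this function up to order $\beta$ are bounded, since $aK^\beta=r\sqrt bK^{\beta-1}\le r$. This gives uniform bounds on the reach, charts, and volume. The density is constant, and $f$ is an affine function of the first real coordinate.

(b) Put $v=e_1+e_2$ and $s=j^2b\le1/2$. In the coordinates $\theta$, the metric is the constant matrix $r^2(I+svv^T)$. Thus $\theta$ is uniformly distributed, and for $l\in\mathbb Z^d$ the function $e^{il\cdot\theta}$ has eigenvalue
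$$r^{-2}\Big(|l|^2-\frac{s}{1+2s}(l_1+l_2)^2\Big).$$
For $l=e_1$ this equals $r^{-2}(1+s)/(1+2s)$. No other unit vector gives less, and for $|l|^2\ge2$ the eigenvalue is at least $2r^{-2}/(1+2s)\ge r^{-2}$. Substituting $s=b$ and $s=4b$ proves the claim.

(c) Reveal all the angles except $\theta=\theta_2$. This reveals $f(x)$ and can only help the test. Only the second and last complex coordinates of $y$ remain informative. Their conditional density is
$$p_j=\frac1{2\pi}\int_0^{2\pi}G(\theta)\otimes\tilde G\big(jK(\theta+\theta_1)\big)\,d\theta,$$
where $G(\theta),\tilde G(\theta)\in\mathbf L^1(\R^2)$ are the Gaussian densities of covariance $\tau^2I$ centered at $re^{i\theta}$ and $ae^{i\theta}$. Expand $G(\theta)=\sum_lc_le^{il\theta}$. Only multiples of $K$ contribute to $p_j$, each with $\mathbf L^1$ norm at most $\|c_l\|_1$. The term $l=0$ does not depend on $j$. The total variation distance between $p_1$ and $p_2$ is therefore at most $\sum_{l\ne0}\|c_{lK}\|_1$.

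The map $G$ extends holomorphically to complex $\theta$. The imaginary part of $r(\cos(\theta+iu),\sin(\theta+iu))$ has length $r|\sinh u|$, so $\|G(\theta+iu)\|_1=\exp(r^2\sinh^2u/(2\tau^2))$. Shifting the contour gives
$$\|c_l\|_1\le\exp\Big(\frac{r^2\sinh^2u}{2\tau^2}-|l|u\Big),\qquad u>0.$$
Choose $u=\frac12\log(1+2\lambda_*\tau^2K)$. Then $\sinh^2u\le u\sinh u\cosh u\le u(e^{2u}-1)/2=u\lambda_*\tau^2K$. It follows that $\|c_{lK}\|_1\le\xi^{|l|}$ for $l\neq0$, where $\xi=e^{-Ku/2}$. The total variation distance for one observation is at most $\min(1,2\xi/(1-\xi))\le3\xi$, and for $n$ observations it is at most $3n\xi$. A successful test requires $3n\xi\ge1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:design}(b)]
Suppose $\Delta>0$. Choose $h\in\Dic$, $\ell\le L$, and $\lambda'<\lambda_*$ in $[\gamma,1/\gamma]$ with $\lambda_*-\lambda'\le2\Delta$ and $|h(\lambda_*)^\ell-h(\lambda')^\ell|\ge\gamma$. Since $1-\lambda'/\lambda_*\le2\Delta/\gamma\le1/6=\omega(1/8)$, there is $b\le\min(1/8,2\Delta/\gamma)$ with $\lambda'=\lambda_*(1-\omega(b))$. Take $K=\lfloor b^{-1/(2\beta-2)}\rfloor\ge c\kappa$.

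Use $\ell$ ReLU layers with filter $h$ and bias $(1-h(0))/2$, followed by layers with filter $1$. On either torus the output is $\boldsymbol\Phi=(1+h(\lambda_1)^\ell\cos\theta_1)/2$, so $\int\boldsymbol\Phi\cos\theta_1\,d\nu=h(\lambda_1)^\ell/4$. As $r\cos\theta_1$ is the first coordinate of $x$, the integrand is a $(1+1/r)$-Lipschitz function of $(x,\boldsymbol\Phi)$ on the union of the two supports. The two output laws are thus at distance at least $\gamma/(4+4/r)$. For $\eps$ small in terms of $\gamma$, an $\eps$-accurate estimate identifies the torus. Apply Proposition \ref{prop:tori}(c), and use $1+cs\ge(1+s)^c$ for $0<c\le1$. If $\Delta=0$, the same argument works with $K$ arbitrarily large.
\end{proof}

\section{Proofs of the Upper Bounds}\label{app:upper}

We fit a model whose moments of degree $\mathcal O(k)$ nearly agree with the true ones. We show that the two manifolds are then within distance $\mathcal O(k^{-\beta})$, and that their Laplacians agree weakly to the accuracy
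$$\delta=k^{2-2\beta},$$
which is finer when $\beta>2$. Finally, we compare the networks through a coupling of the two manifolds. The first step follows the denoised method of moments \cite{WY,DWYZ} and Yatracos's minimum distance estimator \cite{DL}. The last is modeled on Kuznetsov's doubling of variables \cite{Kuz}.

We use the following standard facts.
\begin{itemize}
\item By Definition \ref{def:model}, $\mu(B(x,s))\le Cs^d$ for all $x$ and $s$, and $\mu(B(x,s))\ge cs^d$ for $x\in\M$ and $s\le1$. Thus $\M$ has nets of any fixed mesh with bounded cardinality. Its curvature and intrinsic diameter are bounded.
\item Eigenvalue bounds in terms of curvature and diameter \cite{LY}, and interior $W^{\beta,p}$ estimates in the charts \cite[Ch.~9]{GT}, give
\begin{equation}\label{eq:elliptic}
\lambda_j\ge cj^{2/d},\qquad\|\phi_j\|_{C^{\beta-1}}\le C(1+\lambda_j)^C.
\end{equation}
\item By Jackson's theorem \cite{Timan}, a $C^j$ function $G$ on a fixed cube has a polynomial approximation $G_{[k]}$ of degree at most $k$ with $|G-G_{[k]}|\le Ck^{-j}\|G\|_{C^j}$. The approximation can be chosen linear in $G$, so the same constant works for values in any Euclidean space. We use cubes with sides $[-3A,3A]$, and first extend functions on a chart by a smooth cutoff.
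\end{itemize}

\subsection{Matching moments}

Let $m$ be an integer, to be fixed in Lemma \ref{lem:geom}, and let $k\ge2$ be an integer. A \emph{test polynomial} is a function $p(x)=\tilde p(Vx)$, where $V\in\R^{m\times D}$ has rows of length at most one, $\deg\tilde p\le mk$, and $|\tilde p|\le k^m$ on $[-2A,2A]^m$. Two models $P,P'\in\mathcal P$ are \emph{$k$-matched} if every test polynomial satisfies
$$\Big|\int p\,d\mu-\int p\,d\mu'\Big|\le k^{-m},\qquad\Big|\int pf\,d\mu-\int pf'\,d\mu'\Big|\le k^{-m}.$$

\begin{lemma}\label{lem:moments}
There is $C=C(m,A)$ such that, if $n\ge Dk^C(1+\tau^2k)^{Ck}$, then some estimator $\widehat P\in\mathcal P$ is $k$-matched with $P$ with probability at least $3/4$.
\end{lemma}

\begin{proof}
For a test polynomial $p$, put $q(z)=\E\,\tilde p(z+iV\eta)$. This is a real polynomial of degree at most $mk$. Taylor's formula and the orthogonality of Hermite polynomials give
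$$\E[q(Vy)\mid x]=p(x),\qquad\E[q(Vy)^2\mid x]=\sum_{j\le mk}\frac{\tau^{2j}}{j!}\|\nabla^jp(x)\|_{\rm HS}^2 .$$
The Bernstein--Walsh inequality in each variable gives $|\tilde p(z+\zeta)|\le k^m\exp(Ck\max_l|\zeta_l|)$ for $z\in[-A,A]^m$ and $\zeta\in\mathbb C^m$. Cauchy's estimate with radius $j/k$, together with $\|V\|\le\sqrt m$, yields $\|\nabla^jp(x)\|_{\rm HS}\le k^m(Ck)^j$ for $|x|\le A$. Since $k^j/j!\le e^j\binom{mk}{j}$, under every model we have
$$\E\,q(Vy)^2\le B:=k^{2m}(1+C\tau^2k)^{mk}.$$

Replace each $f(x_i)$ by an independently drawn sign $s_i$ with conditional mean $f(x_i)$. Let $\mathcal C$ be the class of sets
$$\{(y,s):q_0(Vy)+s\,q_1(Vy)>0\},\qquad V\in\R^{m\times D},\quad\deg q_0,\deg q_1\le mk.$$
The defining expression is a polynomial of degree at most $mk+1$ in at most $M=mD+2(mk+1)^m$ parameters. Hence the VC dimension of $\mathcal C$ is at most $2M\log_2(12(mk+1))\le Dk^C$ \cite[Thm.~8.3]{AB}. By the VC inequality \cite{DL}, with probability at least $3/4$ the empirical and true probabilities differ by at most $C\sqrt{Dk^C/n}$, uniformly on $\mathcal C$.

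Choose $\widehat P$ to minimize, up to $n^{-1/2}$, the uniform distance on $\mathcal C$ between its law of $(y,s)$ and the empirical law. These model laws have densities, so the choice can be made measurably from a countable subfamily dense in total variation. On the above event, the laws under $P$ and $\widehat P$ differ on $\mathcal C$ by at most $\xi=C\sqrt{Dk^C/n}$.

For $Z=q(Vy)$ or $Z=s\,q(Vy)$, all the sets $\{Z>t\}$ belong to $\mathcal C$. By Chebyshev's inequality,
$$|\E_PZ-\E_{\widehat P}Z|\le\int_\R\min(\xi,B/t^2)\,dt=4\sqrt{B\xi}.$$
These expectations are the integrals in the definition of matching. The right side is at most $k^{-m}$ for the stated $n$, since $1+C\tau^2k\le(1+\tau^2k)^C$.
\end{proof}

\subsection{From moments to geometry}

\begin{lemma}\label{lem:geom}
There are $m$ and $k_0$, depending only on $d,\beta,A$, with the following property. If $k\ge k_0$ and $P,P'$ are $k$-matched, there is a diffeomorphism $\iota(x)=x+u(x)$ from $\M$ onto $\M'$, with $u$ normal to $\M$, such that
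\begin{enumerate}
\item[(a)] $|u|\le Ck^{-\beta}$, $\|\nabla u\|\le Ck^{1-\beta}$, and $\|\iota\|_{C^{\beta-1}}\le C$;
\item[(b)] $|f-f'\circ\iota|\le C/k$;
\item[(c)] $\big|\int_\M a\cdot u\,d\vol\big|\le C\delta\|a\|_{C^{\beta-2}}$ for every $a:\M\to\R^D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each polynomial to which we apply the matching condition depends on at most $C$ linear coordinates, has degree at most $Ck$, and is bounded by $C$ on the relevant cube. These constants do not depend on $m$. We may therefore fix $m\ge2\beta+d$ so large that all of them are test polynomials.

\emph{Step 1: a localized polynomial.} For each $x_0\in B(0,A)$ there is a subspace $E$, of dimension at most a constant $m_0$, whose orthogonal projection satisfies
\begin{equation}\label{eq:E}
|\pi_E(x-x_0)|\ge|x-x_0|/2\qquad\text{for all }x\in\M\cup\M'.
\end{equation}
To see this, let $x_1$ be a point of $\M$ nearest to $x_0$, so that $|x-x_1|\le2|x-x_0|$ on $\M$. Include in $E$ the space $T_{x_1}\M$, the vector $x_1-x_0$, and the vectors $z-x_0$ for $z$ in a $1/(8A)$-net of $\M$. If $|x-x_1|\le1/(2A)$, then $\dist(x-x_0,E)\le A|x-x_1|^2/2\le|x-x_0|/2$. Otherwise, $\dist(x-x_0,E)\le1/(8A)\le|x-x_0|/2$. Adding the corresponding vectors for $\M'$ proves \eqref{eq:E}.

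Define
$$\Lambda(x)=\Big(\frac{\sin((2k+1)\vartheta)}{(2k+1)\sin\vartheta}\Big)^{2(\beta+d)},\qquad\sin\vartheta=\frac{|\pi_E(x-x_0)|}{3A\sqrt{m_0}}.$$
This is a polynomial in $\sin^2\vartheta$, and hence in $x$. On $\M\cup\M'$ we have $0\le\Lambda\le C(1+k|x-x_0|)^{-2(\beta+d)}$, and $\Lambda\ge c$ on $B(x_0,1/k)$. Summing over dyadic shells gives
\begin{equation}\label{eq:needle}
\int\Lambda(x)\,(1+k|x-x_0|)\,d(\mu+\mu')\le Ck^{-d}.
\end{equation}

Now let $x_0\in\M'$ and put $\varrho=|x_0-x_1|$. By matching and \eqref{eq:needle},
$$ck^{-d}\le\int\Lambda\,d\mu'\le\int\Lambda\,d\mu+k^{-m}\le\frac{Ck^{-d}}{1+k\varrho}+k^{-m}.$$
Thus $\varrho\le C/k$. Since the signals are Lipschitz, \eqref{eq:needle} also shows that $\int\Lambda\,(f-f(x_1))\,d\mu$ and $\int\Lambda\,(f'-f'(x_0))\,d\mu'$ are $\mathcal O(k^{-d-1})$. Subtracting and using both matching conditions gives
\begin{equation}\label{eq:signal}
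|f(x_1)-f'(x_0)|\le C/k.
\end{equation}

\emph{Step 2: the distance between the manifolds.} Suppose $\varrho>0$, and put $e=(x_0-x_1)/\varrho$. Let $w(x)$ be the projection of $x-x_1$ onto $T_{x_1}\M$. Let $G$ be a function of bounded $C^\beta$ norm that equals $e\cdot\psi_{x_1}$ for $|w|\le1/(2A)$. The function
$$g(x)=e\cdot(x-x_1)-G(w(x))$$
vanishes on $\M\cap B(x_1,1/(2A))$ and satisfies $g(x_0)=\varrho$. Replacing $G$ by $G_{[k]}$ gives a polynomial $\tilde g$ with $|\tilde g-g|\le Ck^{-\beta}$ on $B(0,A)$. By \eqref{eq:needle} and the decay of $\Lambda$, we have $\int\Lambda\tilde g^2d\mu\le Ck^{-2\beta-d}$. Matching gives the same bound for $\mu'$, and so
$$\int_{B(x_0,1/k)}g^2\,d\mu'\le Ck^{-2\beta-d}.$$
In the chart of $\M'$ at $x_0$, the function $g$ has bounded $C^\beta$ norm. On the ball of radius $1/(2k)$, it is within $Ck^{-\beta}$ of its Taylor polynomial of degree $\beta-1$. That polynomial therefore has root mean square at most $Ck^{-\beta}$ on this ball. Rescaling and using the equivalence of norms on polynomials of fixed degree, we get $\varrho=g(x_0)\le Ck^{-\beta}$. By symmetry, the Hausdorff distance between $\M$ and $\M'$ is at most $Ck^{-\beta}$.

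\emph{Step 3: the map $\iota$.} Fix $x\in\M$, and choose $x'\in\M'$ within $Ck^{-\beta}$ of it. For a unit vector $X\in T_x\M$, the point $x+k^{-\beta/2}X$ is within $Ck^{-\beta}$ of $\M'$, and hence of $x'+T_{x'}\M'$. The two tangent spaces thus make an angle $\mathcal O(k^{-\beta/2})$. By the inverse function theorem, there is a constant $r_0>0$ such that, for large $k$, both manifolds are graphs in the cylinder
$$\mathcal Z=\{x+w+z:\ w\in T_x\M,\ z\perp T_x\M,\ |w|,|z|<r_0\}.$$
We write them as $z=\psi(w)$ and $z=\psi'(w)$. These functions have $C^\beta$ norm at most $C$, size at most $r_0/8$, and slope at most $1/8$. Put $v=\psi'-\psi$. Step 2 and interpolation between $C^0$ and $C^\beta$ give
\begin{equation}\label{eq:v}
|v|\le Ck^{-\beta},\qquad\|\nabla v\|\le Ck^{1-\beta}.
\end{equation}

Define $u(x)=v(0)$. Since $|u|$ is smaller than the reach, $\iota$ is the inverse of the nearest-point projection from $\M'$ to $\M$, and in particular is bijective. For $|w|\le r_0/2$ we have $\iota(w,\psi(w))=(\tilde w,\psi'(\tilde w))$, where
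$$\tilde w-w+\nabla\psi(w)^T\big(\psi'(\tilde w)-\psi(w)\big)=0.$$
The derivative of the left side in $\tilde w$ is within $1/64$ of the identity, so the implicit function theorem bounds $\tilde w$ in $C^{\beta-1}$. Differentiating at $w=0$ gives $\nabla\tilde w(0)=I+\mathcal O(k^{-\beta})$. Together with \eqref{eq:v}, this yields $\|\nabla u(x)\|\le Ck^{1-\beta}$. Thus $\iota$ is a diffeomorphism and (a) holds. Part (b) is \eqref{eq:signal}.

In this chart, $u=(\tilde w-w,\psi(\tilde w)-\psi(w))+(0,v(\tilde w))$, with $|\tilde w-w|\le Ck^{-\beta}$. The first vector is tangent up to an error $\mathcal O(k^{-2\beta})$. Applying the projection $\pi_w^\perp$ onto the normal space at $(w,\psi(w))$ and using \eqref{eq:v}, we obtain
\begin{equation}\label{eq:uv}
u=\pi_w^\perp(0,v(w))+\mathcal O(\delta).
\end{equation}

\emph{Step 4: cancellation.} For $\beta=2$, part (c) follows from (a), so let $\beta\ge3$. We stay in $\mathcal Z$. Let $q,q'$ be the densities of $\mu,\mu'$ in the coordinate $w$. They are bounded below and bounded in $C^{\beta-2}$.

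Choose a smooth function $0\le\chi\le1$ that equals one for $|w|\le r_0/16$ and zero for $|w|\ge r_0/8$. Choose a smooth $\chi_1$ that equals one on $[0,r_0/4]$ and zero on $[r_0/2,\infty)$. Take $E$ from \eqref{eq:E} with $x_0=x$. The function $\chi(w)\chi_1(|\pi_E(w+z)|)$ equals $\chi(w)$ on $(\M\cup\M')\cap\mathcal Z$ and vanishes on the rest of $\M\cup\M'$. It is a smooth function of at most $d+m_0$ linear coordinates, so a polynomial of degree $k$ approximates it within $Ck^{-2\beta}$.

Let $p(w,z)=p_0(w)+p_1(w)\cdot z$, where $p_0,p_1$ are polynomials of degree at most $2k$, bounded by $C$ on $[-3A,3A]^d$. The coefficients of $p_1$ span a space of dimension at most $(2k+1)^d$. Expanding in an orthonormal basis of this space, we write the product of $p$ and the polynomial cutoff as a sum of $\mathcal O(k^d)$ test polynomials. Consequently,
\begin{equation}\label{eq:local}
\Big|\int\chi\,\big[p(w,\psi'(w))\,q'-p(w,\psi(w))\,q\big]\,dw\Big|\le Ck^{d-m}+Ck^{-2\beta}\le Ck^{-2\beta}.
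\end{equation}

First take $p=(q'-q)_{[k]}$, and put $Y^2=\int\chi(q'-q)^2dw$. Then $Y^2\le Ck^{-2\beta}+Ck^{2-\beta}Y$, so $Y\le Ck^{2-\beta}$.

Next, let $b$ take values in $(T_x\M)^\perp$, be supported in $|w|\le r_0/16$, and satisfy $\|b\|_{C^{\beta-2}}\le1$. Put $\tilde b=b/q'$, and take $p=\tilde b_{[k]}\cdot(z-\psi_{[k]})$ in \eqref{eq:local}. This gives
$$\int\chi\,\tilde b_{[k]}\cdot v\,q'\,dw=\int\chi\,\tilde b_{[k]}\cdot(\psi-\psi_{[k]})(q-q')\,dw+\mathcal O(k^{-2\beta})=\mathcal O(k^{-\beta}Y+k^{-2\beta})=\mathcal O(\delta).$$
By \eqref{eq:v}, replacing $\tilde b_{[k]}$ with $\tilde b$ on the left costs $\mathcal O(k^{2-\beta}k^{-\beta})$. Hence $\int b\cdot v\,dw=\mathcal O(\delta)$. The projection $\pi_w^\perp$ and the volume element are bounded in $C^{\beta-1}$. Thus \eqref{eq:uv} and a partition of unity with boundedly many terms give (c).
\end{proof}

\subsection{Coupling the two manifolds}

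For a coupling $\Pi$ of $x\sim\nu$ and $x'\sim\nu'$, and for $i,j\ge1$, define
$$e(\Pi)^2=\E_\Pi\big(|x-x'|^2+|f(x)-f'(x')|^2\big),\qquad R_{ij}=\E_\Pi\,\phi'_i(x')\phi_j(x),\qquad\bar R_{ij}=|R_{ij}|\,\|\phi_i'\|_\infty\|\phi_j\|_\infty .$$
We have $|R_{ij}|\le\bar R_{ij}$, and $\|R\|\le1$ by the Cauchy--Schwarz inequality.

\begin{lemma}\label{lem:coupling}
Under the hypotheses of Lemma \ref{lem:geom}, with $k_0$ large enough, $|\lambda_j-\lambda_j'|\le C_j\delta$ for each $j$. Moreover, for every $t\in(0,1]$ there is a coupling with
$$e(\Pi)^2\le C(t+k^{-2}),\qquad\sum_{i,j}(1+\lambda_i'+\lambda_j)\bar R_{ij}\le Ct^{-C},\qquad\Omega:=\sum_{i,j}|\lambda'_i-\lambda_j|\bar R_{ij}\le Ct^{-C}\delta.$$
\end{lemma}

\begin{proof}
Identify $\M'$ with $\M$ through $\iota$, and let $\II$ be the second fundamental form of $\M$, which is bounded in $C^{\beta-2}$. Since $u$ is normal and $|u|^2+\|\nabla u\|^2\le C\delta$, the metrics and volume elements satisfy
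$$g'=g-2u\cdot\II+\mathcal O(\delta),\qquad d\vol'=\big(1-u\cdot\tr\II+\mathcal O(\delta)\big)\,d\vol.$$
By Lemma \ref{lem:geom}(c), the total volumes differ by $\mathcal O(\delta)$. Let $\langle\cdot,\cdot\rangle$ and $\mathcal E$ be the inner product and Dirichlet form for $(g,\nu)$, with primed versions for $(g',\nu')$. Apply Lemma \ref{lem:geom}(c) to the fields $\varphi\tilde\varphi\tr\II$, $(\nabla\varphi\cdot\nabla\tilde\varphi)\tr\II$, and $\II(\nabla\varphi,\nabla\tilde\varphi)$. This gives
\begin{equation}\label{eq:forms}
|\langle\varphi,\tilde\varphi\rangle'-\langle\varphi,\tilde\varphi\rangle|+|\mathcal E'(\varphi,\tilde\varphi)-\mathcal E(\varphi,\tilde\varphi)|\le C\delta\,\|\varphi\|_{C^{\beta-1}}\|\tilde\varphi\|_{C^{\beta-1}}.
\end{equation}
Trial functions supported in one chart show that $\lambda_j,\lambda'_j\le C_j$. The eigenvalue bound now follows from \eqref{eq:elliptic}, \eqref{eq:forms}, and the min-max principle, using the first $j+1$ eigenfunctions of each manifold as trial functions for the other. Also,
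$$(\lambda_i'-\lambda_j)\langle\phi_i',\phi_j\rangle'=(\mathcal E'-\mathcal E)(\phi_i',\phi_j)+\lambda_j\big(\langle\phi_i',\phi_j\rangle-\langle\phi_i',\phi_j\rangle'\big),$$
and therefore
\begin{equation}\label{eq:entries}
|\lambda_i'-\lambda_j|\,|\langle\phi_i',\phi_j\rangle'|\le C\delta(1+\lambda_i')^C(1+\lambda_j)^C.
\end{equation}

Choose $\theta=Ck^{-\beta}<1$ so that $(1-\theta)\nu'\le\nu$. Start with the coupling that places the measure $(1-\theta)\nu'$ on the diagonal and adds $(\nu-(1-\theta)\nu')\otimes\nu'$. Then move the two points by independent Brownian motions, with generators $-\LB$ and $-\LB'$, for time $t$. The resulting coupling $\Pi$ has
$$R_{ij}=(1-\theta)e^{-t(\lambda_i'+\lambda_j)}\langle\phi_i',\phi_j\rangle'.$$
The bounds on both sums follow from \eqref{eq:elliptic} and \eqref{eq:entries}.

Each stationary Brownian motion has mean squared Euclidean displacement at most $2dt$, since $1-e^{-t\lambda}\le t\lambda$ and the coordinate functions have total Dirichlet energy $d$. Thus $\E_\Pi|x-x'|^2\le C(t+\theta)$. Finally, Lemma \ref{lem:geom}(a,b) gives $|f(x)-f'(x')|\le A|x-x'|+C/k$. This bounds $e(\Pi)$.
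\end{proof}

\subsection{Passing through the layers}

For a pair $G=(g,g')$ of $\R^F$-valued signals on $\M$ and $\M'$, write $a_j,a_i'\in\R^F$ for their Fourier coefficients. Put
\begin{align*}
\Var G&=\sum_{j\ge1}|a_j|^2+\sum_{i\ge1}|a'_i|^2,\\
Q_\Pi(G)&=\E_\Pi|g(x)-g'(x')|^2=|a_0-a_0'|^2+\Var G-2\sum_{i,j\ge1}R_{ij}\,a_i'\cdot a_j .
\end{align*}
The variance of $g$ equals $\frac12\iint|g(x)-g(\tilde x)|^2d\nu\,d\nu$. Hence neither $\Var G$ nor $Q_\Pi(G)$ increases when a common pointwise $1$-Lipschitz map is applied. This covers activations, biases, and constant matrices of norm at most one. Filters of norm at most one do not increase $\Var G$ either. Starting from $(f,f')$, we thus have $\Var G\le2$ throughout the network. It remains to control the effect of the filters on $Q_\Pi$.

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Let $P'=\widehat P$ be $k$-matched with $P$, and take $\Pi$ from Lemma \ref{lem:coupling}. Let $G^\circ=(a,a')$ collect the coefficients of positive index, and define $S(a,a')=(R^Ta',Ra)$ in each channel. This operator is self-adjoint, with $\|S\|\le1$. For $\alpha>0$, put $T=((1+\alpha)I-S)^{1/2}$ and
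$$[G]^2:=Q_\Pi(G)+\alpha\Var G=|a_0-a_0'|^2+|TG^\circ|^2.$$

Let $U=H_\ell(\LB)\oplus H_\ell(\LB')$. It is a contraction, and it acts on both means by the same matrix $H_\ell(0)$. Up to sign, the nonzero entries of $SU-US$ are $R_{ij}(H_\ell(\lambda_j)-H_\ell(\lambda'_i))$. Hence $\|SU-US\|\le\Omega$, and $\|S^lU-US^l\|\le l\Omega$ for $l\ge1$. All nonconstant Taylor coefficients of $s\mapsto\sqrt{1+\alpha-s}$ at $0$ are negative, and its derivative at $s=1$ is $-1/(2\sqrt\alpha)$. Summing the series gives $\|TU-UT\|\le\Omega/(2\sqrt\alpha)$. Since $|G^\circ|^2\le2$,
$$[UG]\le[G]+\Omega/\sqrt{2\alpha}.$$
Biases and activations do not increase $[G]$. Writing $G_\ell=(f_\ell,f_\ell')$, we conclude that
$$Q_\Pi(G_L)^{1/2}\le Q_\Pi(G_0)^{1/2}+\sqrt{2\alpha}+L\Omega/\sqrt{2\alpha}.$$
Optimize over $\alpha$, and use $\Pi$ to couple the output laws. For every $\mathbf H\in\Net_L$,
$$W_2\big(\Gamma(\mathbf H,P),\Gamma(\mathbf H,P')\big)\le e(\Pi)+2\sqrt{L\Omega}\le C\Big(\sqrt t+k^{-1}+\sqrt{Lt^{-C}k^{2-2\beta}}\Big).$$
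This is at most $\eps$ for $t=c\eps^2$ and $k=\lceil C\eps^{-C}\kappa\rceil$. Lemma \ref{lem:moments} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:design}(a)]
We may assume $\Delta>0$. Take $P'$ and $\Pi$ as before. Let $\gamma\le1/30$ be smaller than the lower bound for $\lambda_1$ in \eqref{eq:elliptic}. Call a pair $(i,j)$ \emph{close} if $\lambda_i',\lambda_j\le1/\gamma$ and $|\lambda_i'-\lambda_j|<\Delta$.

We first remove all other pairs from the coupling. Let $\Psi(x,x')$ be the sum of $R_{ij}\phi_i'(x')\phi_j(x)$ over the pairs that are not close. By Lemma \ref{lem:coupling}, the series converges uniformly, and
$$|\Psi|\le\theta:=Ct^{-C}(\gamma+\delta/\Delta).$$
As $\Psi$ has mean zero in each variable,
$$\tilde\Pi=\frac{\Pi+(\theta-\Psi)\,\nu\otimes\nu'}{1+\theta}$$
is again a coupling. Its matrix $\tilde R$ equals $R/(1+\theta)$ on close pairs and vanishes elsewhere, and $e(\tilde\Pi)^2\le e(\Pi)^2+C\theta$.

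Fix $h\in\Dic\cup\{1\}$, and put $w=1-h^2+1/L$. We claim that for close pairs,
\begin{equation}\label{eq:powers}
|h(\lambda_i')-h(\lambda_j)|\le30\gamma\min\big(w(\lambda_i'),w(\lambda_j)\big).
\end{equation}
Denote the two values of $h$ by $p,q$, with $|p|\ge|q|$, so that the minimum is $w_0=1-p^2+1/L$. By the definition of $\Delta$, we have $|p^\ell-q^\ell|<\gamma$ for all $\ell\le L$. If $|p|\le1/2$, the case $\ell=1$ proves the claim. Otherwise, changing both signs if necessary, we have $p>1/2$ and $0<q\le p$. Take $\ell=\lceil1/w_0\rceil\le L$. Since $-\log p\le2w_0$, we get $p^\ell\ge e^{-2}/2$, and hence $q^\ell\ge1/30$. Therefore
$$\gamma>p^\ell-q^\ell\ge\ell q^{\ell-1}(p-q)\ge\frac{p-q}{30w_0},$$
which is \eqref{eq:powers}.

Now let $G$ be a pair of scalar signals, let $hG$ denote the filtered pair, and put $s=\sqrt{1-h^2}$. Abbreviate $h_j=h(\lambda_j)$ and $h_i'=h(\lambda_i')$, and similarly for $s$ and $w$. Expanding in eigenfunctions gives
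$$Q_{\tilde\Pi}(hG)+Q_{\tilde\Pi}(sG)=Q_{\tilde\Pi}(G)+2\sum_{i,j}\tilde R_{ij}\,(1-h_i'h_j-s_i's_j)\,a_i'a_j.$$
Since $(s_i'-s_j)^2\le|(s_i')^2-s_j^2|$, we have
$$0\le1-h_i'h_j-s_i's_j=\tfrac12\big[(h_i'-h_j)^2+(s_i'-s_j)^2\big]\le2|h_i'-h_j|.$$
Discard the nonnegative term $Q_{\tilde\Pi}(sG)$, and apply \eqref{eq:powers} and Lemma \ref{lem:coupling}. This yields
\begin{align*}
Q_{\tilde\Pi}(hG)-Q_{\tilde\Pi}(G)&\le60\gamma\sum_{i,j}|\tilde R_{ij}|\big(w_i'(a_i')^2+w_ja_j^2\big)\\
&\le Ct^{-C}\gamma\Big(\Var G-\Var(hG)+\frac{\Var G}{L}\Big).
\end{align*}
Sum over all channels and layers. The total variance never increases and starts at most $2$, so the expressions in the last parentheses add up to at most $4$. Thus, for every $\mathbf H\in\Net_L(\Dic)$,
$$W_2\big(\Gamma(\mathbf H,P),\Gamma(\mathbf H,P')\big)^2\le C(t+k^{-2})+Ct^{-C}\big(\gamma+k^{2-2\beta}/\Delta\big).$$
Choose $t$, and then $\gamma$, small in terms of $\eps$. Taking $k=\lceil C_\eps\kappa\rceil$ makes the right side at most $\eps^2$, and Lemma \ref{lem:moments} gives the stated sample size.
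\end{proof}

\section{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary \ref{cor:design}]
(a) Off $I$, put $u=1-h_I(\lambda)$. The derivative of $h_I^\ell$ has absolute value $2\ell u(1-u)^{\ell-1}\log^{3/2}(1/u)$, which is at most $2\log^{3/2}(5\ell)$. For $u\ge1/(5\ell)$ this follows from $\ell u(1-u)^{\ell-1}\le1$, and for smaller $u$ from the monotonicity of $u\log^{3/2}(1/u)$ on $(0,1/5]$. Hence $\Delta\ge\gamma/(2\log^{3/2}(5L))$, and $\kappa\le C(\log L)^{3/4}$. Apply Theorem \ref{thm:design}(a).

(b) By analyticity, $|h(\lambda)|\le1-c|\lambda-\lambda_*|^s$ near $\lambda_*$ for some finite $s$. For large $L$, we therefore have $|h(\lambda)|^L\le1/2$ at a distance $CL^{-1/s}$ from $\lambda_*$. Fix $\gamma\le1/2$ with $\gamma<\lambda_*<1/\gamma$. Then $\Delta\le CL^{-1/s}$, and Theorem \ref{thm:design}(b) applies.

(c) Replacing $H_\ell$ by $H_\ell/F$ and $\sigma_\ell(\cdot)$ by $F^{-\ell}\sigma_\ell(F^\ell\,\cdot)$ produces a normalized network with output $F^{-L}\boldsymbol\Phi$. The upper bound of Theorem \ref{thm:main}, whose proof does not use $L\ge8$, applied with accuracy $\eps F^{-L}$ gives $\log\log N\le CL\log F$.

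Conversely, take the network of Section \ref{sec:example} with $F$ channels, and set all entries of $H_\ell$ equal to the filter used there. Each output channel is multiplied by $F^{L-1}$. With $\lambda_*=1$ and $b=F^{1-L}$, its means on the two tori differ by at least $F^{L-1}b/(2\pi)>1/10$. Proposition \ref{prop:tori}(c) with $K=\lfloor F^{(L-1)/(2\beta-2)}\rfloor$ gives $\log\log N\ge cL\log F$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:eig}]
For the upper bound, use Lemmas \ref{lem:moments} and \ref{lem:coupling} with $k=\lfloor c\log n/\log\log n\rfloor$. For the lower bound, use Proposition \ref{prop:tori} with $\lambda_*=1$, $K=\lceil5\log n/\log\log n\rceil$, and $b=K^{2-2\beta}$. For large $n$, no test distinguishes the two models with probability $3/4$, while their first nonzero eigenvalues differ by at least $b$.
\end{proof}

\end{document}
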